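# Optimal Oracle–Regret Trade-offs for Adversarial DR-Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Frank-Wolfe algorithms reduce adversarial DR-submodular maximization to black-box oracles for online linear optimization. With $T^\beta$ oracle steps per round, $0\le\beta\le 1/2$, Pedramfar, Nadew, Quinn and Aggarwal (2024) obtain $\alpha$-regret $\tilde O(T^{(2-\beta)/3})$. We prove that no reduction to such oracles improves this exponent, for any $\beta$ in this range and any constant $\alpha>0$. Every randomized learner that takes $N$ oracle steps has worst-case $\alpha$-regret $\Omega(T/N^{1/3})$. This holds for monotone, concave, smooth rewards over a downward-closed set, even if the rewards are revealed in full and calls may also be spent on exact linear optimization or membership tests. A matching algorithm shows that the dimension-free minimax $\alpha$-regret with $S$ gradient queries and smoothness $\kappa\ge1$ is
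$$\Theta\Big(T/\sqrt{\min\{S,T\}}+T\min\{(\kappa/N)^{1/3},N^{-1/4}\}\Big)$$
in all four standard problem classes.

## 1 Introduction

In adversarial DR-submodular maximization, a learner repeatedly picks a point of a convex set $\mathcal K$ and collects a reward with diminishing returns. It competes with an $\alpha$ fraction of the reward of the best fixed point. Since Chen et al. (2018), a standard way to avoid projections has been to leave all work on $\mathcal K$ to online linear optimization (OLO) oracles and to combine their outputs by Frank-Wolfe updates. The oracles may be randomized, as Follow-the-Perturbed-Leader is (Kalai & Vempala, 2005). The analysis uses only their regret guarantee.

Pedramfar et al. (2024) gave a general form of this reduction. With full-information gradient feedback, it takes $T^\beta$ oracle steps and $T^\beta$ gradient queries per round, and has $\alpha$-regret $\tilde O(T^{(2-\beta)/3})$. With semi-bandit feedback, it takes $T^{3/4}$ oracle steps in total and has $\alpha$-regret $\tilde O(T^{3/4})$.

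Can the same oracles be used more efficiently? The reduction discards each output after one block of rounds. Another learner could store all outputs, optimize over their convex hull, restart the oracles, or feed them artificial vectors to learn $\mathcal K$. Recent lower bounds for the *offline* linear optimization oracle (Sinha, 2026; Weibel et al., 2026; Aggarwal, 2026) do not decide the question. Linear rewards are already hard in that model, whereas a single OLO oracle handles them with regret $O(\sqrt T)$.

We show that none of these devices helps. Our contributions are the following.

1. We prove that $N$ oracle steps force $\alpha$-regret $\Omega(\alpha^{4/3}T/N^{1/3})$. Hence every gradient-feedback exponent of Pedramfar et al. (2024) is optimal for the number of oracle steps it uses. In particular, regret $O(\sqrt T)$ requires $\Omega(T^{3/2})$ steps, however small the constant $\alpha$ is.

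2. We determine the minimax regret jointly in the horizon, the oracle steps, the gradient queries and the smoothness. The whole curve $T^{(2-\beta)/3}$ can be attained with at most one gradient query per round. Thus oracle steps alone determine the curve.

3. We show that the reduction of Pedramfar et al. (2024), suitably tuned, also has the optimal dependence on the constant in the oracle's regret bound.

The main technical ingredient is an oracle that has $O(\sqrt Q)$ regret on every input sequence of length $Q$, yet reveals only one small piece of $\mathcal K$ per step. We do not assume that the learner plays in the convex hull of the points it has received. Table 1 summarizes the rates, and Appendix A discusses earlier work.

**Table 1: Reductions to OLO oracles.**

| Feedback | Reference | Oracle steps | Gradient queries | $\log_T(\alpha\text{-regret})$ |
|---|---|---|---|---|
| Full information | Chen et al. (2018); Mualem & Feldman (2023) | $T^{1+\beta}$ | $T^{1+\beta}$ | $\le 1-\beta$ |
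| | Pedramfar et al. (2024) | $T^{1+\beta}$ | $T^{1+\beta}$ | $\le(2-\beta)/3$ |
| | **Theorem 2** | $T^{1+\beta}$ | $T^{2(1+\beta)/3}$ | $\le(2-\beta)/3$ |
| | **Theorem 1** | $T^{1+\beta}$ | unlimited | $\ge(2-\beta)/3$ |
| Semi-bandit | Pedramfar et al. (2024) | $T^{3/4}$ | – | $\le 3/4$ |
| | **Corollary 1** | $T^{\nu}$ | – | $=1-\nu/3$ |

*Counts are totals over $T$ rounds, with $\beta\in[0,1/2]$ and $\nu\in[0,1]$. Smoothness is constant and logarithms are ignored. The first row concerns case (A) with exact gradients and case (D), respectively. The other rows cover all four cases of Section 2.*

## 2 Background and Notation

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The order $\le$, the product $\odot$, and the operations $|x|$, $x^+$ and $e^{x}$ act coordinatewise. We put $[0,v]=\{x:0\le x\le v\}$ and $\mathbb B_+=\{x\ge0:\|x\|\le1\}$. A set is *downward-closed* if it contains $[0,v]$ whenever it contains $v$. A differentiable function $F$ on $[0,1]^d$ is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$.

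Fix $u\in\arg\min_{x\in\mathcal K}\|x\|_\infty$ and let $h=\|u\|_\infty$. We use the four cases of Pedramfar et al. (2024):

- **(A)** monotone rewards, $0\in\mathcal K$, and $\alpha=1-1/e$;
- **(B)** possibly non-monotone rewards, downward-closed $\mathcal K$, and $\alpha=1/e$;
- **(C)** monotone rewards, general $\mathcal K$, and $\alpha=1/2$;
- **(D)** possibly non-monotone rewards, general $\mathcal K$, and $\alpha=(1-h)/4$.

An instance with monotone rewards and a downward-closed set belongs to all four cases.

### 2.1 Problem Setup

An oblivious adversary fixes $\mathcal K$ and $F_1,\dots,F_T$. In round $t$ the learner plays $y_t$ and may then query a gradient oracle for $F_t$. Under *full information*, it may query anywhere in $\mathcal K$, at most $S$ times over the whole game. Under *semi-bandit* feedback, it queries once in each round, at $y_t$. Its $\alpha$-regret is
$$\mathcal R_\alpha=\alpha\max_{y\in\mathcal K}\sum_{t=1}^TF_t(y)-\sum_{t:\,y_t\in\mathcal K}F_t(y_t).$$
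Thus an infeasible action is permitted and earns nothing. This convention only strengthens the lower bound, and our algorithm always plays in $\mathcal K$.

**Assumption 1.** The set $\mathcal K\subseteq[0,1]^d$ is compact and convex, with diameter at most $3$. Each $F_t:[0,1]^d\to[0,1]$ is DR-submodular, satisfies $\|\nabla F_t\|\le1$, and has a $\kappa$-Lipschitz gradient, where $\kappa\ge1$. Gradient samples are unbiased and have norm at most $1$.

**Definition 1.** A *$C$-oracle* $\mathcal E$ for $\mathcal K$ maps each finite history $(g_1,\dots,g_{q-1})$ of vectors in $\mathbb R^d$ to a probability distribution on $\mathcal K$. Writing $\bar v_q$ for the mean of this distribution, we require
$$\sum_{q=1}^Q\langle g_q,y-\bar v_q\rangle\le C\sqrt Q\,\max_{q\le Q}\|g_q\| \tag{1}$$
for all $Q$, all $g_1,\dots,g_Q$ and all $y\in\mathcal K$.

Such an oracle meets the requirement in Remark 4 of Pedramfar et al. (2024), in expectation and with the diameter absorbed into $C$.

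The learner knows the numerical parameters, the case and the point $u$. It has a budget of $N$ *calls* concerning $\mathcal K$, which it may spend adaptively and at any time. There are three kinds of call.

1. **Oracle step.** Submit a history of length at most $N$ and receive an independent sample from the corresponding distribution of $\mathcal E$.
2. **Linear optimization.** Submit $c\in\mathbb R^d$ and receive a maximizer of $\langle c,\cdot\rangle$ over $\mathcal K$.
3. **Membership.** Submit $x$ and learn whether $x\in\mathcal K$.

The oracles are part of the instance. The learner's memory and computation are unrestricted.

**Remark 1.** Running $K$ copies of $\mathcal E$ for $Q$ blocks, as Meta-Frank-Wolfe does, costs $QK$ steps. The model also lets the learner clone a copy, rewind it, or replace its entire history in one step. Our upper bound uses oracle steps only.

## 3 Proposed Constructions

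### 3.1 The Hard Instance

Fix an integer $n$ with $4\kappa^2\le n\le T$, and put
$$\tau=(n+N)^{-6},\qquad H=\tau^{-2},\qquad r=2n\tau .$$
Let $a$ be the least positive integer such that
$$(2n^2)^N\,(N^2+T)\cdot4n^2\,e^{-2a\tau^2}\le\tau. \tag{2}$$
The coordinates are the triples in $[n]\times[a]\times[H]$, whose entries we call the *block*, the *row* and the *column*. The dimension $d=naH$ is polynomial in $T$ and $N$. The instance combines four ideas.

**1. Hidden cells.** For each block $j$ and row $\rho$, draw an independent, uniformly random injection $\sigma_{j,\rho}:\{0,1,\dots,n\}\to[H]$. Define
$$A_{j,i}=\{(j,\rho,\sigma_{j,\rho}(i)):\rho\in[a]\},\qquad e_{j,i}=\mathbf 1_{A_{j,i}}/\sqrt a,\qquad U_j=\bigcup_{i=0}^nA_{j,i}.$$
We call the sets $A_{j,i}$ *cells*. The vectors $e_{j,i}$ are orthonormal. The cell $A_{j,0}$ is *dead*: feasible points will have almost no mass on it. A learner who knows $U_j$ cannot distinguish the dead cell from the cells it has not been shown. This prevents it from guessing good feasible points.

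**2. One simplex per block.** For $j,i\in[n]$, let
$$\bar e_j=\frac1n\sum_{i=1}^ne_{j,i},\qquad v_{j,i}=\sum_{l<j}\bar e_l+e_{j,i},\qquad r_j=2\tau(n-j).$$
Define
$$P=\operatorname{conv}\{v_{j,i}:j,i\in[n]\},\qquad \mathcal K=\operatorname{conv}\bigcup_{j,i\in[n]}\big([0,v_{j,i}]+r_j\mathbb B_+\big).$$
The comparator is $y^*=\sum_j\bar e_j=\frac1n\sum_iv_{n,i}$. It lies at the center of all $n$ simplices at once, and it has norm $1$. The small radii $r_j$ make linear optimization prefer early blocks.

**3. Saturating rewards.** Divide the first $T'=n\lfloor T/n\rfloor\ge T/2$ rounds into $n$ equal *phases*, and put $F_t=0$ afterwards. In phase $j$, let
$$F_t(x)=\sum_{s\in U_j}\varphi(x_s),\qquad \varphi(z)=\int_0^z(\lambda-\kappa w)^+\,dw,\qquad \lambda=\frac1{\sqrt{(n+1)a}}. \tag{3}$$
The comparator earns about $n^{-1/2}$ per round, while one cell contributes at most $1/(2\kappa n)$. A competitive learner therefore needs about $\kappa\sqrt n$ cells in a typical phase, or $\kappa n^{3/2}$ cells in all. If each call reveals one cell, this gives a regret of order $(\kappa/N)^{1/3}$ per round.

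**4. An oracle that does not run ahead.** A single point $v_{l,i}$ with $l>j$ would reveal $\bar e_j$ and solve phase $j$. The oracle must avoid such points during that phase, although it has to compete with them and is not told the phase. It decides from its inputs alone which blocks matter.

The *level* $\operatorname{lev}(g)$ of a vector $g$ is the least $j\in[n]$ such that
$$\langle|g|,e_{l,i}\rangle\le2\tau\|g\|\qquad\text{for all }l>j\text{ and }i\in[n].$$
Let $\Pi_j$ set all coordinates in blocks after $j$ to zero. Algorithm 1 truncates each input at its level. A separate mask $\theta_q$, computed from the inputs only, lets it compete with the whole downward closure. Here OGA is the adaptive online gradient ascent of Lemma 1.

> **Algorithm 1: The oracle $\mathcal E$**
>
> Set $\theta_1=0\in[0,1]^d$ and $w_1=v_{1,1}$. For $q=1,\dots,N+1$:
>
> 1. Draw a pair $(j,i)\in[n]^2$ such that $\mathbb E\,v_{j,i}=w_q$, and output $\theta_q\odot v_{j,i}$.
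> 2. Receive $g_q$.
> 3. For each coordinate $s$, obtain $\theta_{q+1,s}$ by OGA on $[0,1]$ with reward $g_{q,s}$ and $\Delta=1$.
> 4. Obtain $w_{q+1}$ by OGA on $P$ with reward $\tilde g_q=\Pi_{\operatorname{lev}(g_q)}(\theta_q\odot g_q)$ and $\Delta=2$.
>
> From $q=N+2$ on, output the iterates of a fresh OGA on $\mathcal K$, started at $0$, with $\Delta=3$.

The state $(\theta_q,w_q)$ is a deterministic function of the history, so $\mathcal E$ has the form required by Definition 1.

A linear optimization call with input $c$ returns
$$\mathbf 1_{\{c>0\}}\odot v_{j,i}+r_j\,c^+/\|c^+\|, \tag{4}$$
with $0/0=0$. Here $(j,i)$ is the lexicographically first maximizer of the *score* $\langle c^+,v_{j,i}\rangle+r_j\|c^+\|$.

For both kinds of call, we refer to $(j,i)$ as the *label* of the reply. The label of a membership call is its answer.

### 3.2 A Matching Algorithm

The algorithm combines known linearizations (Lemma 3), blocking (Zhang et al., 2019), and the averaging of independent oracle samples used by Hazan & Minasyan (2020). For $z\in[0,1]$ and $x\in\mathcal K$, define a point $p(z,x)\in\mathcal K$ and a weight vector $\omega(z,x)\in[0,1]^d$ as follows.

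| Case | $p(z,x)$ | $\omega(z,x)$ |
|---|---|---|
| (A) | $zx$ | $e^{z-1}\mathbf 1$ |
| (B) | $\mathbf 1-e^{-zx}$ | $e^{z-1}e^{-zx}$ |
| (C) | $x$ | $\frac12\mathbf 1$ |
| (D) | $u+\frac z2(x-u)$ | $(2-z)^{-3}\mathbf 1$ |

> **Algorithm 2: One gradient for $K$ oracle steps**
>
> Split the rounds into $Q\le T$ intervals of lengths $1\le L_q\le2T/Q$. For $q=1,\dots,Q$:
>
> 1. Let $x_q$ be the average of $K$ independent samples from $\mathcal E(g_1,\dots,g_{q-1})$.
> 2. Draw a uniform round $t$ of interval $q$ and a uniform $z\in[0,1]$.
> 3. Play $p(1,x_q)$ throughout the interval. Under semi-bandit feedback, play $p(z,x_q)$ in round $t$ instead.
> 4. In round $t$, obtain a gradient sample at $p(z,x_q)$ and set $g_q=L_q\,\omega(z,x_q)\odot\tilde\nabla F_t(p(z,x_q))$.

## 4 $\alpha$-Regret Bounds

The rate that governs all our results is
$$\varepsilon(N,\kappa)=\min\{(\kappa/N)^{1/3},\,N^{-1/4}\}.$$

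**Theorem 1.** *Let $\alpha\in(0,1]$ and $\kappa\ge1$, and let $T,N$ be positive integers. There is a dimension $d\le\operatorname{poly}(T,N,1/\alpha)$ with the following property. For every randomized learner making at most $N$ calls, some instance with an $8$-oracle satisfies Assumption 1 and forces*
$$\mathbb E[\mathcal R_\alpha]\ge\frac{\alpha^{4/3}}{12}\,T\,\varepsilon(N,\kappa).$$
*The set is downward-closed, and the rewards are monotone, concave and separable. The bound holds even if each $F_t$ is revealed in full after $y_t$ is played.*

Appendix D contains the proof. Taking $\kappa=1$ and $N=T^{1+\beta}$ gives $\Omega(T^{(2-\beta)/3})$, which matches Theorem 1 of Pedramfar et al. (2024) for gradient feedback. Taking $N=T^{3/4}$ gives $\Omega(T^{3/4})$, which matches their semi-bandit bound at its own oracle budget. The match is up to constants in cases (A), (B) and (D), and up to $\log^2T$ in case (C).

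**Theorem 2.** *In each of cases (A)–(D), Algorithm 2 with a $C$-oracle uses $QK$ oracle steps and $Q$ gradient samples. Under full information it satisfies*
$$\mathbb E[\mathcal R_\alpha]\le\frac{2CT}{\sqrt Q}+T\min\Big\{\frac{18\kappa}K,\frac3{\sqrt K}\Big\}.$$
*Under semi-bandit feedback, the bound increases by at most $Q$.*

**Corollary 1.** *Fix $C\ge8$ and one of cases (A)–(D). For all $T,S,N\ge1$, the minimax expected $\alpha$-regret under full information, over all dimensions and all instances with a $C$-oracle, is*
$$\Theta\Big(\frac T{\sqrt{\min\{S,T\}}}+T\,\varepsilon(N,\kappa)\Big).$$
*Under semi-bandit feedback with $N\le T$, it is $\Theta(T\,\varepsilon(N,\kappa))$.*

Both statements are proved in Appendix E. For example, with one oracle step per round and constant $\kappa$, the minimax regret is $\Theta(T^{2/3})$ under either feedback. With no bound on $\kappa$, it is $\Theta(T^{3/4})$.

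The constant $C$ also matters, since for Follow-the-Perturbed-Leader it depends on the dimension. In Meta-Frank-Wolfe, the inputs of the $k$-th oracle depend on the outputs of the first $k-1$ oracles only. That reduction therefore needs (1) only in expectation on fixed sequences, and it runs each copy forward. Under these conditions we obtain the dependence on $C$.

**Theorem 3.** *Let $C\ge8$ and $N\ge C^2$. Suppose that the learner accesses $\mathcal K$ only by running forward independent copies of a randomized OLO algorithm, receiving at most $N$ outputs in total. Suppose that this algorithm is only required to satisfy (1) in expectation on every fixed sequence. Then some instance as in Theorem 1, with such an algorithm in place of the $8$-oracle, forces*
$$\mathbb E[\mathcal R_\alpha]\ge\frac{\alpha^{4/3}}{84}\,T\,\varepsilon(N/C^2,\kappa).$$

The proof is given in Appendix F. The bound of Pedramfar et al. (2024) is $\tilde O(\kappa T/K+CT/\sqrt Q)$ with $QK=N$. Choosing $Q=(CN/\kappa)^{2/3}$ gives $\tilde O(T(\kappa C^2/N)^{1/3})$. Theorem 3 matches this whenever $Q\le T$ and $\kappa^4C^2\le N$.

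**Remark 2.** Randomization of the oracle is essential. For a deterministic oracle, the second term in Theorem 2 vanishes, and one step per round gives regret $O(\sqrt T)$.

**Remark 3.** Our lower bounds concern black-box reductions with dimension-free guarantees. They do not cover learners that exploit the implementation of a particular oracle, or that have a projection or separation oracle. They also leave open the dimension-dependent rates for value feedback.

## A Details of Related Works

### A.1 Offline oracles

Lu et al. (2025) obtain $\alpha$-regret $O(T/N^{1/4})$ with $N\le T^2$ linear optimization calls. For ordinary regret, Sinha (2026) proves a lower bound of order $b^{-1/4}T^{3/4}$ for deterministic learners with $b$ calls per round, using linear losses. Weibel et al. (2026) also prove an $\Omega(T^{3/4})$ bound for linear minimization oracles.

The closest construction to ours is that of Aggarwal (2026), whose Theorem 5.1 gives a curvature-dependent lower bound for smooth convex losses with an offline oracle. It also proceeds in phases and places a smooth penalty on simplex coordinates, and we do not claim that geometric idea as new. The underlying sparsity obstruction appears in Jaggi (2013) and Lan (2013). Ordering hidden directions by small decreasing offsets follows Nemirovski (1994).

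What we add is that the obstruction survives access to a no-regret oracle, where the resulting rate is tight. We also show that it persists for every $\alpha>0$, with monotone rewards over downward-closed sets, and for learners willing to risk infeasible actions.

### A.2 Online oracles

The closest earlier lower bound for reductions to OLO is Theorem 3 of Beygelzimer et al. (2015). In online boosting with $K$ calls per round, it gives regret $\Omega(T/K)$. Their instance presents a fresh feature in every round, so old outputs are useless. On a fixed set their bound no longer holds: Pedramfar et al. (2024) reuse outputs and obtain $T^{2/3}$ with one step per round. Theorem 1 determines how much such reuse can gain. Beygelzimer et al. also made the observation in Remark 2 for convex losses.

### A.3 Other improvements

Zhang et al. (2022; 2024) and Pedramfar & Aggarwal (2024) obtain $\alpha$-regret $O(\sqrt T)$ with one gradient query per round, using projections or separation oracles. The coefficient $1/e$ in case (B) has also been improved (Aggarwal & Lu, 2026). Theorem 1 holds for every coefficient, so it applies to these larger values of $\alpha$ as well.

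## B Useful Lemmas

The three lemmas in this section are known.

**Lemma 1** (adaptive OGA; McMahan & Streeter, 2010; Duchi et al., 2011). *Let $X$ be compact and convex with diameter at most $\Delta$, and let $w_1\in X$. Given reward vectors $b_q$, put*
$$w_{q+1}=\operatorname{Proj}_X(w_q+\eta_qb_q),\qquad \eta_q=\Delta\Big(2\sum_{k\le q}\|b_k\|^2\Big)^{-1/2},$$
*making no move while the sum is zero. Then for all $Q$ and all $w\in X$,*
$$\sum_{q\le Q}\langle b_q,w-w_q\rangle\le\sqrt2\,\Delta\Big(\sum_{q\le Q}\|b_q\|^2\Big)^{1/2}.$$

**Lemma 2** (Hoeffding, 1963). *If $Z$ is a sum of independent variables $Z_\rho\in[0,m_\rho]$, then $\Pr(|Z-\mathbb EZ|>s)\le2\exp(-2s^2/\sum_\rho m_\rho^2)$.*

**Lemma 3** (linearization). *In each of cases (A)–(D), let $G_F(x)=\int_0^1\omega(z,x)\odot\nabla F(p(z,x))\,dz$. Then for all $x,y\in\mathcal K$,*
$$\alpha F(y)-F(p(1,x))\le\langle G_F(x),y-x\rangle.$$

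The four cases are due to Zhang et al. (2022), Lu et al. (2026), Hassani et al. (2017) and Zhang et al. (2024), respectively; see also Pedramfar & Aggarwal (2024). To check the normalization, put $f(z)=F(p(z,x))$. Concavity along non-negative directions and Lemmas 5–7 of Pedramfar et al. (2024) bound the integrand of $\langle G_F(x),y-x\rangle$ from below by

- $e^{z-1}\big(F(y)-f-f'\big)$ in case (A);
- $e^{z-1}\big(e^{-z}F(y)-f-f'\big)$ in case (B);
- $\frac12F(y)-f$ in case (C);
- $(2-z)^{-3}\big((1-\frac z2)(1-h)F(y)-2f-(2-z)f'\big)$ in case (D).

Integrating and using $f(0)\ge0$ gives the stated inequality.

## C Properties of the Hard Instance

The statements in this section hold for every choice of the injections $\sigma$.

**Lemma 4.** *The instance satisfies Assumption 1. The set $\mathcal K$ is downward-closed, and the rewards are monotone, concave and separable. Moreover:*

1. *Every $y\in\mathcal K$ can be written as $\theta\odot w+z$ with $\theta\in[0,1]^d$, $w\in P$ and $z\in r\mathbb B_+$. In particular, $\|y\|\le2$ and $\langle y,e_{j,0}\rangle\le r$ for all $j$.*
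2. *For $t\le T'$, we have $F_t(y^*)\ge1/(2\sqrt n)$.*
3. *For every $x\ge0$ and every cell,*
$$\sum_{s\in A_{j,i}}\varphi(x_s)\le\min\Big\{\frac1{2\kappa(n+1)},\ \frac{\langle x,e_{j,i}\rangle}{\sqrt{n+1}}\Big\}.$$

*Proof.* Each set $[0,v_{j,i}]+r_j\mathbb B_+$ is closed under coordinatewise multiplication by vectors in $[0,1]^d$. The same is then true of $\mathcal K$, so it is downward-closed.

A point of $\mathcal K$ is the sum of a point of $[0,w]$, for some $w\in P$, and a point of $r\mathbb B_+$. Points of $P$ have norm at most $\sqrt2$ and vanish on dead cells. Since $r\le1/2$, this proves part 1.

By (2) we have $a\ge4$, so coordinates of points in $\mathcal K$ are at most $a^{-1/2}+r\le1$. Two non-negative vectors of norm at most $R$ are at distance at most $\sqrt2R$. Hence $P$ has diameter at most $2$, and $\mathcal K$ has diameter at most $2+\sqrt2\,r\le3$.

The derivative $\varphi'$ is non-increasing and $\kappa$-Lipschitz, with values in $[0,\lambda]$. Thus $F_t$ is monotone, concave, DR-submodular and $\kappa$-smooth, and $\|\nabla F_t\|\le\lambda\sqrt{|U_j|}=1$. The inequality $\varphi(z)\le\min\{\lambda^2/(2\kappa),\lambda z\}$ gives part 3 and shows that $0\le F_t\le1/2$.

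Finally, $y^*$ equals $1/(n\sqrt a)$ on $na$ coordinates of $U_j$, and $\varphi(z)\ge\lambda z-\kappa z^2/2$. Since $n\ge4\kappa^2\ge4$,
$$F_t(y^*)\ge\frac1{\sqrt{n+1}}-\frac\kappa{2n}\ge\frac{3}{4\sqrt n}-\frac1{4\sqrt n}=\frac1{2\sqrt n}.\qquad\blacksquare$$

**Lemma 5.** *Algorithm 1 is an $8$-oracle. More precisely, for all $Q$, all $g_1,\dots,g_Q$ and all $y\in\mathcal K$,*
$$\sum_{q\le Q}\langle g_q,y-\bar v_q\rangle\le8\Big(\sum_{q\le Q}\|g_q\|^2\Big)^{1/2}.$$

*Proof.* First let $Q\le N+1$, and put $\Gamma=(\sum_{q\le Q}\|g_q\|^2)^{1/2}$. Write $y=\theta\odot w+z$ as in Lemma 4. Since $\bar v_q=\theta_q\odot w_q$,
$$\langle g_q,y-\bar v_q\rangle=\langle g_q\odot(\theta-\theta_q),w\rangle+\langle\tilde g_q,w-w_q\rangle+\langle\theta_q\odot g_q-\tilde g_q,w-w_q\rangle+\langle g_q,z\rangle.$$
We bound the sum over $q$ of each term.

For the first term, apply Lemma 1 in each coordinate. Using $w\ge0$ and the Cauchy–Schwarz inequality, the sum is at most
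$$\sum_sw_s\Big(2\sum_qg_{q,s}^2\Big)^{1/2}\le\sqrt2\,\|w\|\,\Gamma\le2\Gamma.$$

For the second term, Lemma 1 on $P$ and $\|\tilde g_q\|\le\|g_q\|$ give the bound $2\sqrt2\,\Gamma$.

For the third term, the vector $\theta_q\odot g_q-\tilde g_q$ is supported on the blocks after $\operatorname{lev}(g_q)$, and is bounded in absolute value by $|g_q|$. The part of any $v_{j,i}$ in a block $l$ is either zero or an average of vectors $e_{l,i'}$ with $i'\in[n]$. By the definition of the level,
$$|\langle\theta_q\odot g_q-\tilde g_q,v_{j,i}\rangle|\le2n\tau\|g_q\|=r\|g_q\|.$$
This bound extends to all of $P$ by convexity, so the third term is at most $2r\|g_q\|$. The fourth term is at most $r\|g_q\|$.

The last two terms therefore sum to at most $3r\sqrt{N+1}\,\Gamma\le\Gamma$, by the choice of $\tau$. The total is at most $6\Gamma$.

For $Q>N+1$, let $\Gamma_1$ and $\Gamma_2$ be the analogous quantities for the steps up to $N+1$ and after it. By the above and Lemma 1 on $\mathcal K$, the regret is at most
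$$6\Gamma_1+3\sqrt2\,\Gamma_2\le\sqrt{54}\,(\Gamma_1^2+\Gamma_2^2)^{1/2}.\qquad\blacksquare$$

**Lemma 6.** *The point (4) maximizes $\langle c,\cdot\rangle$ over $\mathcal K$. Furthermore, for $j\in[n]$, the label $(l,i)$ of a reply satisfies $l\le j$ in each of the following cases:*

1. *the call is an oracle step, and every vector of its history has level at most $j$;*
2. *the call is a linear optimization call, and $\operatorname{lev}(c^+)\le j$.*

*Proof.* The maximum of $\langle c,\cdot\rangle$ over $[0,v_{j,i}]+r_j\mathbb B_+$ is the score of $(j,i)$, and it is attained at (4). This proves the first claim. For the rest, note that $\Pi_jv_{l,i}=v_{l,i}$ when $l\le j$, and
$$\Pi_jv_{l,i}=\sum_{k\le j}\bar e_k=\frac1n\sum_{i'=1}^nv_{j,i'}\qquad\text{when }l>j. \tag{5}$$
Hence $\Pi_jP\subseteq P$.

*Part 1.* Suppose that $\Pi_jx=x$, and let $w=\operatorname{Proj}_P(x)$. Then $\Pi_jw\in P$ and $\|\Pi_jw-x\|\le\|w-x\|$. Uniqueness of the projection gives $\Pi_jw=w$.

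The initial point $w_1$ and all the vectors $\tilde g_q$ of the history are fixed by $\Pi_j$. By induction, so is every iterate. The vectors $v_{l,i}$ are non-negative, and $v_{l,i}$ is nonzero in block $l$. Thus pairs with $l>j$ are drawn with probability zero.

*Part 2.* Let $l>j$. The vector $v_{l,i}-\Pi_jv_{l,i}$ occupies $l-j$ blocks after block $j$. Its inner product with $c^+$ is therefore at most
$$2\tau(l-j)\|c^+\|=(r_j-r_l)\|c^+\|.$$
By (5), the score of $(l,i)$ is at most the average of the scores of $(j,1),\dots,(j,n)$. So $(l,i)$ is not the lexicographically first maximizer. $\blacksquare$

## D Proof of Theorem 1

### D.1 Each call reveals at most one useful cell

We give the learner additional information. At the start of phase $j$, we announce $U_j$ and all cells of the earlier blocks. By (3), the learner then knows $F_t$ before playing, so reward feedback adds nothing. Calls made before round $1$ belong to phase $1$, and we stop the game after round $T'$.

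Fix the learner's random seed. We may assume that the learner is defined, and respects its budget, on every sequence of replies. Wherever it was undefined, let it stop calling and play $0$.

At any moment of phase $j$, let $I\subseteq[n]$ be the set of indices $i$ for which the label $(j,i)$ has been returned. We call $(j,I)$ the *state*. The *test vectors* of a move are:

- the vectors $|g|$, for $g$ in the submitted history, if the move is an oracle step;
- the vector $c^+$, if it is a linear optimization call;
- the vector $|y_t|$, if it is an action.

A test vector $x$ produced in state $(j,I)$ is *balanced* if
$$\operatorname{lev}(x)\le j\qquad\text{and}\qquad\langle x,e_{j,i}\rangle\le\langle x,e_{j,0}\rangle+2\tau\|x\|\quad\text{for all }i\in[n]\setminus I. \tag{6}$$

**Lemma 7.** *With probability at least $1-\tau$ over $\sigma$, the following holds for every possible outcome of the oracle's sampling. All test vectors are balanced, and every label $(l,i)$ returned during phase $j$ has $l\le j$.*

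*Proof.* The choice of a label may depend on cells that the learner has not seen. We remove this dependence by fixing all labels in advance and taking a union bound.

*Scripted runs.* A *script* is a sequence $\xi\in([n]^2\cup\{\text{yes},\text{no}\})^N$. There are at most $(2n^2)^N$ scripts. In the run with script $\xi$, the $k$-th call is answered as if its label were $\xi_k$. That is, the reply is computed by line 1 of Algorithm 1 with the pair $\xi_k$, or by (4) with the pair $\xi_k$, or it is the membership answer $\xi_k$. The run halts instead if $\xi_k$ has the wrong type or names a block after the current phase. The test vectors of that last call still count as produced.

For a state $(j,I)$, let $\mathcal D_{j,I}$ consist of the cells of the blocks before $j$, the set $U_j$, and the cells $A_{j,i}$ with $i\in I$. These data determine $v_{l,i}$ for all $l<j$, and $v_{j,i}$ for all $i\in I$. The mask $\theta_q$ depends only on the submitted history. Hence, for a fixed script, $\mathcal D_{j,I}$ suffices to simulate the run until it leaves phase $j$ or needs a label $(j,i)$ with $i\notin I$.

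A test vector is specified either by a call and a position within that call, or by a round. There are at most $N^2+T$ such slots. Fix a script and a slot. By the simulation above, the event that the slot is filled in state $(j,I)$ is determined by $\mathcal D_{j,I}$. On this event, so is the test vector $x\ge0$ that fills it. We may assume $x\ne0$, since the zero vector is balanced.

*Concentration.* Condition on $\mathcal D_{j,I}$. These data are a collection of functions of individual injections, so the injections remain independent. For any cell,
$$\langle x,e_{l,i}\rangle=\sum_{\rho\in[a]}a^{-1/2}\,x_{(l,\rho,\sigma_{l,\rho}(i))}.$$
The $\rho$-th summand lies in $[0,m_\rho]$, where $m_\rho$ is $a^{-1/2}$ times the largest entry of $x$ in row $\rho$ of block $l$. Thus $\sum_\rho m_\rho^2\le\|x\|^2/a$. By Lemma 2, the sum differs from its conditional mean by more than $\tau\|x\|$ with probability at most $2e^{-2a\tau^2}$.

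For $l>j$, each $\sigma_{l,\rho}(i)$ is conditionally uniform on $[H]$. By Cauchy–Schwarz, the conditional mean is at most
$$\frac{\sqrt{aH}\,\|x\|}{H\sqrt a}=\tau\|x\|.$$
For $l=j$ and $i\in\{0,\dots,n\}\setminus I$, the point of $A_{j,i}$ in each row is uniform among the points of $U_j$ in that row that lie outside the revealed cells. All these indices, including $i=0$, therefore have the same conditional mean.

Consequently (6) holds unless one of at most $n(n+1)\le2n^2$ sums deviates by more than $\tau\|x\|$. For a fixed slot, the events corresponding to different states are disjoint. So the slot is filled by an unbalanced vector with probability at most $4n^2e^{-2a\tau^2}$. By (2) and a union bound, with probability at least $1-\tau$ all test vectors of all scripted runs are balanced.

*The real run.* Fix such a $\sigma$. Suppose inductively that no label returned so far has named a block after the phase in which it was returned. Then the real run so far coincides with the run of any script that begins with its labels. Hence the test vectors of its next move are balanced. If that move is an oracle step or a linear optimization call, Lemma 6 shows that its label names the current block or an earlier one. This completes the induction. $\blacksquare$

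**Lemma 8.** *For every randomized learner, some choice of $\sigma$ makes its expected total reward at most $T'N/(\kappa n^2)$.*

*Proof.* Fix the seed and work on the event of Lemma 7. Let $N_j$ be the number of calls made during phase $j$. No label from block $j$ appears before that phase, so $|I|\le N_j$ throughout it.

Consider a feasible action $y_t$ in state $(j,I)$. By (6) and part 1 of Lemma 4,
$$\langle y_t,e_{j,i}\rangle\le r+4\tau\qquad\text{for all }i\in\{0,\dots,n\}\setminus I.$$
Apply part 3 of Lemma 4, using the first bound for the cells in $I$ and the second for the others. As $n\ge4$, this gives
$$F_t(y_t)\le\frac{N_j}{2\kappa n}+\sqrt{n+1}\,(2n+4)\tau\le\frac{N_j}{2\kappa n}+2n^2\tau.$$
Each phase has $T'/n$ rounds, and $\sum_jN_j\le N$. The complementary event has probability at most $\tau$, and on it the total reward is at most $T'$.

Averaging over $\sigma$, the seed and the oracle's samples, the expected total reward is at most
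$$T'\Big(\frac N{2\kappa n^2}+3n^2\tau\Big).$$
Since $2\kappa\le\sqrt n$, we have $3n^2\tau\le3n^{-4}\le n^{-5/2}\le N/(2\kappa n^2)$. Some fixed $\sigma$ gives an expected reward no larger than this average. $\blacksquare$

### D.2 Few rounds or few queries

The next lemma is a standard argument, adapted to $\alpha$-regret. Here the learner receives no information about $F_t$ in advance.

**Lemma 9.** *Let $m=\min\{T,\lceil4S/\alpha\rceil\}$. There is a known downward-closed set with an $8$-oracle on which every learner with $S$ gradient queries has $\mathbb E[\mathcal R_\alpha]\ge\alpha T/(4\sqrt m)$, for some monotone linear rewards satisfying Assumption 1. If each $F_t$ is instead revealed in full after $y_t$ is played, the same holds with $m=T$.*

*Proof.* Let $W=\lceil4/\alpha\rceil$, and take the set
$$\Big\{x\in\mathbb R_+^{[m]\times[W]}:\ \sum_kx_{j,k}\le m^{-1/2}\text{ for all }j\Big\}.$$
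Its diameter is at most $\sqrt2$, so OGA is an $8$-oracle for it.

Use $m$ equal phases covering $T''=m\lfloor T/m\rfloor\ge T/2$ rounds, with zero rewards afterwards. In phase $j$, let $F_t(x)=x_{j,k_j}$, where the $k_j$ are independent and uniform on $[W]$. The best fixed point earns $T''/\sqrt m$.

Until the first feedback of phase $j$, the learner's behavior does not depend on $k_j$. The actions taken before the first feedback of their phase therefore earn at most $T''/(W\sqrt m)$ in expectation.

If $m=T$, there are no other actions. Otherwise, the other actions lie in at most $S\le\alpha m/4$ phases and earn at most $\alpha T''/(4\sqrt m)$. In both cases the expected regret is at least $\alpha T''/(2\sqrt m)\ge\alpha T/(4\sqrt m)$. Some fixed choice of the $k_j$ attains this bound. $\blacksquare$

### D.3 Choice of parameters

Put
$$\kappa'=\min\{\kappa,N^{1/4}\},\qquad X=\Big(\frac N{\alpha\kappa'}\Big)^{2/3}\ge1,\qquad n=\lceil4X\rceil\le5X.$$
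Then $(\kappa'/N)^{1/3}=\varepsilon(N,\kappa)$ and $n^{3/2}\ge8N/(\alpha\kappa')$. Also $n\ge4\kappa'^2$, because $N\ge\kappa'^4$.

If $n\le T$, use the instance of Section 3.1 with $\kappa'$ in place of $\kappa$. Lemmas 4–6 show that it is admissible. Lemmas 4 and 8 give
$$\mathbb E[\mathcal R_\alpha]\ge T'\Big(\frac\alpha{2\sqrt n}-\frac N{\kappa'n^2}\Big)\ge\frac{3\alpha T'}{8\sqrt n}\ge\frac{3\alpha T}{16\sqrt n}.$$

If $n>T$, Lemma 9 gives $\mathbb E[\mathcal R_\alpha]\ge\alpha\sqrt T/4\ge3\alpha T/(16\sqrt n)$.

In both cases,
$$\mathbb E[\mathcal R_\alpha]\ge\frac{3\alpha T}{16\sqrt{5X}}=\frac3{16\sqrt5}\,\alpha^{4/3}\,T\,\varepsilon(N,\kappa)\ge\frac{\alpha^{4/3}}{12}\,T\,\varepsilon(N,\kappa).\qquad\blacksquare$$

## E Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* In all four cases, $p(z,\cdot)$ is $1$-Lipschitz on $\mathcal K$, and $\|\omega(z,x)-\omega(z,x')\|_\infty\le\|x-x'\|$. Hence $\|G_{F_t}\|\le1$, and $G_{F_t}$ is Lipschitz with constant $\kappa+1\le2\kappa$.

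Let $G_q$ be the sum of $G_{F_t}$ over interval $q$, and let $y$ be the best fixed point. Given the past and $x_q$, the mean of $g_q$ is $G_q(x_q)$. The point $\bar v_q\in\mathcal K$ is determined by the past. By Lemma 3, under full information,
$$\mathbb E[\mathcal R_\alpha]\le\mathbb E\sum_q\langle G_q(x_q),y-x_q\rangle=\mathbb E\sum_q\langle g_q,y-\bar v_q\rangle+\sum_q\mathbb E\langle G_q(x_q),\bar v_q-x_q\rangle.$$
Since $\|g_q\|\le2T/Q$, inequality (1) bounds the first sum by $2CT/\sqrt Q$ on every sample path.

Given the past, $x_q$ has mean $\bar v_q$ and satisfies $\mathbb E\|x_q-\bar v_q\|^2\le9/K$. By Cauchy–Schwarz, the $q$-th term of the second sum is at most $3L_q/\sqrt K$. The same term also equals
$$\mathbb E\langle G_q(x_q)-G_q(\bar v_q),\bar v_q-x_q\rangle,$$
which is at most $18\kappa L_q/K$. Summing over $q$ proves the full-information bound.

Under semi-bandit feedback, only $Q$ actions change, and each loses at most $1$. $\blacksquare$

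*Proof of Corollary 1.* The lower bounds follow from Theorem 1 and Lemma 9. Their instances belong to all four cases and have $h=0$, so $\alpha\ge1/4$.

For the upper bounds, write $\varepsilon=\varepsilon(N,\kappa)$ and note that $N^{-1/3}\le\varepsilon\le1$. Choose
$$Q=\min\{S,T,\lfloor\varepsilon^{-2}\rfloor\},\qquad K=\lfloor N\varepsilon^2\rfloor\ge N\varepsilon^2/2.$$
Then $QK\le N$. If $\varepsilon=(\kappa/N)^{1/3}$, we have $\kappa/K\le2\varepsilon$. If $\varepsilon=N^{-1/4}$, we have $K^{-1/2}\le\sqrt2\,\varepsilon$. Theorem 2 now gives the full-information rate.

For semi-bandit feedback with $N\le T$, take $S=T$. Then $\varepsilon^{-3}\le N\le T$, so both $Q$ and $\sqrt T$ are at most $T\varepsilon$. Theorem 2 gives regret $O(T\varepsilon)$. $\blacksquare$

## F Proof of Theorem 3

Let $m=\lfloor C^2/64\rfloor\ge C^2/128$ and $N'=\lceil N/m\rceil\le256N/C^2$. Take the instances of Theorem 1 for the budget $N'$. In both branches of its proof, the oracle $\mathcal E$ satisfies the inequality of Lemma 5. We may also take its output on the empty history to be $0$.

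Define a randomized OLO algorithm as follows. It divides its steps into consecutive groups of length $m$. At the start of each group, it draws one point from $\mathcal E$, using the sums of the inputs in the completed groups as the history. It outputs this point throughout the group.

Fix inputs $g_1,\dots,g_Q$, and let $b_1,b_2,\dots$ be the group sums, where the last group may be incomplete. The expected regret is at most
$$8\Big(\sum_k\|b_k\|^2\Big)^{1/2}\le8\sqrt m\Big(\sum_q\|g_q\|^2\Big)^{1/2}\le C\sqrt Q\,\max_q\|g_q\|.$$
Thus the algorithm has the required guarantee.

A copy that has produced $k\ge1$ outputs has sampled $\mathcal E$ on $\lceil k/m\rceil-1<k/m$ nonempty histories, each of length less than $k/m$. Any learner that receives $N$ outputs in total can therefore be simulated with at most $N'$ oracle steps in the model of Section 2.1. Applying Theorem 1 to the simulating learner gives
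$$\mathbb E[\mathcal R_\alpha]\ge\frac{\alpha^{4/3}}{12}\,T\,\varepsilon(N',\kappa)\ge\frac{\alpha^{4/3}}{12\cdot256^{1/3}}\,T\,\varepsilon(N/C^2,\kappa)\ge\frac{\alpha^{4/3}}{84}\,T\,\varepsilon(N/C^2,\kappa).\qquad\blacksquare$$
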